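# Sharp Thresholds for the Deviation of Normalized Cuts on Incomplete Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Social circles are often detected by minimizing the normalized cut of a graph in which many connections were never observed. Lan, Yang, Li, Luo and Huan bounded how far the result can deviate from the optimum of the complete graph, assuming that the spectral relaxation is exact on both graphs. This paper asks how much weight can be missing before the optimum moves at all. Let γ = λ_k − max{λ_{k+1}, 0} be the eigengap of the complete graph. We have two main findings.

First, if the relaxation is exact on the complete graph and every node loses less than a γ/2 fraction of its degree, then the optimal normalized cut does not change. Second, for any complete graph with γ > 0, the deviation is at most linear in the relaxation error and in the loss exceeding a chosen level below γ/2. This holds provided that the largest loss at a node stays under a second, explicit threshold.

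Neither threshold depends on the number of circles, their sizes or the degrees. Examples show that neither can be raised when 0 ≤ λ_{k+1} < λ_k < 1.

## 1 Introduction

The recorded graph of an online social network is usually a part of the true one. Data are collected for a limited time, and some users are rarely active. A clustering method treats each missing connection as absent, so the circles it finds may differ from those of the complete graph.

Lan et al. [6] studied this deviation for the optimal normalized cut [13]. Their Proposition 1 bounds it by a degree term plus an eigenvector perturbation term. The result assumes that the leading eigenvectors of both the complete and the incomplete graph are piecewise constant. Hiding edges generally destroys this property. Moreover, their bound is positive as soon as one edge is hidden.

A positive bound is hard to avoid when arguing through eigenvectors, because eigenvectors do move under small perturbations. A partition is discrete, however, and need not move. We therefore compare the normalized cuts of two partitions directly, one intersection of circles at a time.

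Our contributions are as follows.

- We prove a deviation bound in which the incomplete graph is restricted only by how much weight each node loses (Theorem 1). The losses must obey two thresholds determined by λ_k and λ_{k+1}. The bound is zero when the relaxation is exact on the complete graph and all losses are below γ/2.
- For losses beyond the thresholds, we replace the additive degree term of [6] by a multiplicative factor (Theorem 2). This bound involves the relaxation errors of both graphs.
- We show that both thresholds are sharp for every k ≥ 2 and all 0 ≤ λ_{k+1} < λ_k < 1 (Proposition 3). If weights can be partially observed, then no method at all can always recover the circles at loss γ/2.

Section 2 gives the setting. Section 3 states and proves the bounds, and Section 4 gives the examples. Related work, discussions and the conclusion follow in Sections 5–7.

## 2 Notations and Problem Settings

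For a vector f, a matrix M and node sets A, B, write f(A) = Σ_{i∈A} f_i and M(A,B) = Σ_{i∈A, j∈B} M_{ij}. Let ‖·‖ be the Euclidean or operator norm, and let a_+ = max{a, 0}. For an orthogonal projector Q, put Q^⊥ = I − Q. For two orthogonal projectors of rank k, put

$$\operatorname{dist}(P,Q)=\tfrac12\|P-Q\|_F^2=\operatorname{tr}(PQ^\perp).$$

The square root of dist is a metric.

**The complete graph.** Let K be a symmetric nonnegative n × n matrix with positive degrees v_i = Σ_j K_{ij}. Let D = diag(v), with largest entry σ_1 and smallest entry σ_n. The matrix L = D^{-1/2}KD^{-1/2} has eigenvalues 1 = λ_1 ≥ … ≥ λ_n ≥ −1. Fix 2 ≤ k < n, let P project onto k leading eigenvectors, and set

$$\gamma=\lambda_k-(\lambda_{k+1})_+ .$$

Since tr L ≥ 0, this differs from λ_k − λ_{k+1} by at most k/(n−k).

**Partitions.** Let u_A = D^{1/2}1_A. A k-partition 𝒱 consists of k nonempty circles. Its projector and normalized cut are

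$$\Pi_{\mathcal V}=\sum_{S\in\mathcal V}\frac{u_Su_S^\top}{v(S)},\qquad \operatorname{Ncut}_K(\mathcal V)=\sum_{S\in\mathcal V}\frac{K(S,S^c)}{v(S)}=k-\operatorname{tr}(L\Pi_{\mathcal V}).$$

Its *relaxation error* is

$$\epsilon=\lambda_1+\dots+\lambda_k-\operatorname{tr}(L\Pi_{\mathcal V})\ge0 .$$

The free-approximation assumption of [6] says that this error is zero. This is the case of piecewise constant eigenvectors studied in [9].

Following [1, 6], we compare partitions by

$$d_D(\mathcal V,\mathcal W)=\operatorname{dist}(\Pi_{\mathcal V},\Pi_{\mathcal W})=\sum_{T\in\mathcal W}\frac{\|\Pi_{\mathcal V}^\perp u_T\|^2}{v(T)} ,$$

and by d, the same quantity with D replaced by I. Both lie in [0, k−1] and vanish only when the partitions coincide. The numerator above is the minimum of Σ_i v_i(1_T(i) − f_i)² over vectors f that are constant on each circle of 𝒱. This gives the known comparison [1]

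$$d\le(\sigma_1/\sigma_n)\,d_D. \tag{1}$$

**The incomplete graph.** We observe a symmetric matrix K̃ with 0 ≤ K̃ ≤ K entrywise. This includes the model of [6], in which each entry is either kept or set to zero. The missing pattern may be adversarial. Quantities derived from K̃ carry a tilde.

Let E = K − K̃ and h_i = Σ_j E_{ij}, so that ṽ = v − h. We call h_i/v_i the *loss* of node i. Throughout, η̄ < 1 is an upper bound on all losses. For a level η ∈ [0, η̄], the *excess loss* is

$$\zeta=\sum_{S\in\mathcal V}\frac1{v(S)}\sum_{i\in S}(h_i-\eta v_i)_+ .$$

## 3 Standard Clustering on an Incomplete Graph

### 3.1 The Earlier Bound: A Revisit

Let Δ = L − L̃, let σ̃_1 be the largest entry of D − (DD̃)^{1/2}, and put

$$\beta=\frac{2\min\{\sqrt k\,\|\Delta\|,\ \|\Delta\|_F\}}{\lambda_k-\lambda_{k+1}}.$$

Suppose the optimal partitions of K and K̃ both have zero relaxation error. Proposition 1 of [6] states that then d ≤ (σ_1/σ_n)(σ̃_1/σ_n + β).

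This statement needs a correction. The perturbation step of its proof gives β² rather than β, and the final trace contributes a factor k. Section 4 shows that the printed form fails for large k. We therefore compare with the corrected form

$$d=O\!\left(\frac{\sigma_1}{\sigma_n}\Big(\frac{k\tilde\sigma_1}{\sigma_n}+\beta^2\Big)\right). \tag{2}$$

### 3.2 A Deviation Bound and its Implications

**Theorem 1.** *Let 𝒱 be a k-partition with relaxation error ε on K. Let all losses be at most η̄ < 1, let 0 ≤ η ≤ η̄, and suppose*

$$g:=\min\Big\{\gamma-2\eta,\ \ (1-\bar\eta)\frac{\lambda_k-\eta}{1-\eta}-(\lambda_{k+1})_+\Big\}>0. \tag{3}$$

*Let 𝒲 be any k-partition with Ncut_K̃(𝒲) ≤ Ncut_K̃(𝒱), for instance an optimal one for K̃. Then*

$$d_D(\mathcal V,\mathcal W)\le\frac{40\,\gamma\,(\epsilon+\zeta)}{(1-\bar\eta)\,g^2}. \tag{4}$$

*If η = η̄, then condition (3) reads η < γ/2, and*

$$d_D(\mathcal V,\mathcal W)\le\frac{4\,\gamma\,\epsilon}{(1-\eta)(\gamma-2\eta)^2}. \tag{5}$$

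*Both bounds hold for d after multiplication by σ_1/σ_n.*

The theorem has several implications.

First, suppose ε = 0 and all losses are below γ/2. Then (5) shows that 𝒱 is the unique optimal partition of K̃. In this range (2) is positive whenever anything is missing, and it also requires an exact relaxation on K̃. When ε > 0 and all losses are at most γ/4, the deviation d_D is O(ε/γ). This is the order of the stability bound known for a graph with nothing missing [8, 10].

Second, inactive users are charged only for their share of their circle's volume. Taking η = 0 gives g = γ − λ_k η̄, and ζ becomes the sum over circles of the fraction of volume that is missing. Thus for ε = 0 and a fixed η̄ < γ/λ_k, the deviation tends to zero with the missing volume. If λ_{k+1} ≤ 0 < λ_k, every η̄ < 1 is allowed. A positive η combines the two effects: loss up to η is free, and only the excess is charged.

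Third, the number of circles enters the bound on d_D only through ε and ζ. Like d_D itself, these are sums of k terms. No balance between circles or degrees is needed.

Finally, restoring missing weight can only decrease h, and hence the bound. This supports the suggestion in [6] that other views should be used to raise missing similarities, provided that they are not raised above their true values.

### 3.3 Proof of Theorem 1

We use the following form of Ky Fan's principle. Its inequality is standard (e.g. [10, 15]).

**Lemma 1.** *Let M be symmetric with eigenvalues μ_1 ≥ … ≥ μ_n, and let R project onto k leading eigenvectors. Let H and H_− be the positive and negative parts of M − μ_k I. For every orthogonal projector Q of rank k,*

$$\operatorname{tr}M(R-Q)=\operatorname{tr}(HQ^\perp)+\operatorname{tr}(H_-Q)\ge(\mu_k-\mu_{k+1})\operatorname{dist}(R,Q).$$

*Proof.* We have tr MR = kμ_k + tr H and tr MQ = kμ_k + tr HQ − tr H_−Q. Also H ⪰ 0 and H_− ⪰ (μ_k − μ_{k+1})R^⊥. ∎

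**Notations.** Let Π = Π_𝒱, and take H and H_− for M = L. Then

$$\|H\|=1-\lambda_k,\qquad H_-\succeq\gamma P^\perp,\qquad \epsilon=\epsilon_1+\epsilon_2,$$

where ε_1 = tr(HΠ^⊥) and ε_2 = tr(H_−Π). Put y(A) = H^{1/2}u_A. This vector is additive over disjoint sets and satisfies ‖y(A)‖² ≤ (1−λ_k)v(A). Define

$$\tau=\frac{\lambda_k-\eta}{1-\eta},\qquad\theta=1-\tau=\frac{1-\lambda_k}{1-\eta}.$$

Both lie in [0,1], because 2η < γ ≤ λ_k ≤ 1. Note that λ_k − τ = θη. Hence (3) gives

$$\tau\bar\eta+\theta\eta=\lambda_k-(1-\bar\eta)\tau\le\gamma-g. \tag{6}$$

For each node let

$$p_i=(\eta v_i-h_i)_+,\qquad q_i=(h_i-\eta v_i)_+,\qquad \hat v_i=(1-\eta)v_i+p_i=\tilde v_i+q_i .$$

Then h = ηv − p + q and (1−η)v ≤ v̂ ≤ v.

A *cell* is a nonempty set A = S ∩ T with S ∈ 𝒱 and T ∈ 𝒲. For a cell we write

$$B=S\setminus A,\quad m=v(A),\quad\tilde m=\tilde v(A),\quad s=v(S),\quad\hat s=\hat v(S),\quad x=m/s,\quad\tilde t=\tilde v(T).$$

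These quantities satisfy

$$\tilde t\ge\tilde m\ge(1-\bar\eta)xs,\qquad(1-\eta)m\le x\hat s\le m. \tag{7}$$

Put δ = g/2 when proving (4), and δ = 0 when proving (5). In both cases η + δ ≤ γ/2. Call a cell *light* if q(A) ≤ δm, and *heavy* otherwise. When η = η̄ we have q = 0, so all cells are light.

Finally, define

$$X=\sum_{T\in\mathcal W}\frac{\|\Pi^\perp u_T\|^2}{\tilde v(T)}=\sum_{\text{cells}}\frac{m(1-x)}{\tilde t},\qquad Y=\sum_{T\in\mathcal W}\frac{\|P^\perp u_T\|^2}{\tilde v(T)}.$$

Since ṽ ≤ v, we have X ≥ d_D(𝒱,𝒲).

**Proof Sketch.** The eigengap raises the cut of 𝒲 by γY, which is about γX. We show that missing weight wins back at most (2η+δ)m(1−x)/t̃ on a light cell and (γ−g)m(1−x)/t̃ on a heavy cell. The remaining terms either add up to the score of 𝒱 or are bounded by ε and ζ.

**Step 1: rewrite the objective.** For a nonempty set T let F(T) = K̃(T,T)/ṽ(T) − τ. Then

$$\Gamma:=\operatorname{Ncut}_{\tilde K}(\mathcal W)-\operatorname{Ncut}_{\tilde K}(\mathcal V)=\sum_{S\in\mathcal V}F(S)-\sum_{T\in\mathcal W}F(T).$$

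Using K̃(T,T) = K(T,T) − h(T) + E(T,T^c) and λ_k − τ = θη, we obtain

$$\tilde v(T)F(T)=\|y(T)\|^2-u_T^\top H_-u_T+E(T,T^c)+\theta\,(p(T)-q(T)). \tag{8}$$

For A ⊆ S ∈ 𝒱, define the nonnegative additive quantity w(A) = E(A,S^c) + θp(A). Apply (8) to each S, and use (1−η̄)v(S) ≤ ṽ(S) ≤ v̂(S). This gives

$$\sum_{S}F(S)\ge Z-\frac{\epsilon_2+\zeta}{1-\bar\eta},\qquad Z:=\sum_S\frac{\|y(S)\|^2+w(S)}{\hat v(S)}. \tag{9}$$

**Step 2: split F(T) over cells.** Fix T ∈ 𝒲. We use the Cauchy–Schwarz inequality in the form ‖Σ y_j‖² ≤ (Σ a_j) Σ ‖y_j‖²/a_j for positive a_j.

Let T_0 be the union of the light cells of T. Put Ω_0 = Σ_light xŝ and ρ = ‖y(T_0)‖²/Ω_0, with ρ = 0 if T_0 is empty. By (7) and Cauchy–Schwarz,

$$0\le\rho\le\theta,\qquad \rho\le\sum_{\rm light}\frac{\|y(A)\|^2}{x\hat s}.$$

Let Ω = Ω_0 + Σ_heavy m̃. A second application gives

$$\|y(T)\|^2\le\Omega\Big(\rho+\sum_{\rm heavy}\frac{\|y(A)\|^2}{\tilde m}\Big).$$

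Here Ω = t̃ + Σ_light (xŝ − m̃). A light cell has m̃ ≥ (1−η−δ)m ≥ (1−γ/2)m, so xŝ ≤ m ≤ (1+γ)m̃. Therefore Ω ≤ (1+γ)t̃ as well.

Now put

$$\Phi(A)=E(A,B)+E(A,S^c)+\theta\,(p(A)-q(A)).$$

Since T^c ⊆ B ∪ S^c for each cell of T, equation (8) yields

$$F(T)+\gamma\frac{\|P^\perp u_T\|^2}{\tilde t}\le\sum_{A\subseteq T}G(A), \tag{10}$$

where the sum is over cells and

$$G(A)=\begin{cases}\dfrac{\|y(A)\|^2}{x\hat s}+\dfrac{\Phi(A)+\rho(x\hat s-\tilde m)}{\tilde t}&\text{if }A\text{ is light},\\[3mm](1+\gamma)\dfrac{\|y(A)\|^2}{\tilde m}+\dfrac{\Phi(A)}{\tilde t}&\text{if }A\text{ is heavy}.\end{cases}$$

We will compare G(A) with

$$C(A):=\frac{\|y(A)\|^2}{x\hat s}+\frac{w(A)}{\hat s}.$$

**Step 3: bound a light cell.** The weight E(A,B) is missing at both of its ends, so it can be bounded in two ways. From the side of A,

$$E(A,B)+E(A,S^c)\le h(A)=\eta m-p(A)+q(A). \tag{11}$$

For the side of B, let q′(A) = Σ_{j∈B} E(A,{j}) q_j/h_j, omitting nodes with h_j = 0. For each such j,

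$$E(A,\{j\})\,(1-q_j/h_j)\le h_j-q_j=\eta v_j-p_j .$$

Summing over j ∈ B gives

$$E(A,B)\le\eta(s-m)-p(B)+q'(A). \tag{12}$$

Add (1−x) times (11) to x times (12). Since x(s−m) = m(1−x) and q(A) ≤ δm,

$$E(A,B)+(1-x)E(A,S^c)\le(2\eta+\delta)m(1-x)-(1-x)p(A)-xp(B)+xq'(A). \tag{13}$$

Next, the definitions give

$$x\hat s-\tilde m=xp(B)-(1-x)p(A)+q(A)\le xp(B)+q(A). \tag{14}$$

Because 0 ≤ ρ ≤ θ, it follows that

$$\Phi(A)+\rho(x\hat s-\tilde m)\le E(A,B)+E(A,S^c)+\theta p(A)+\theta xp(B).$$

Insert (13) and use θ − (1−x) ≤ θx. We get

$$\Phi(A)+\rho(x\hat s-\tilde m)\le(2\eta+\delta)m(1-x)+xw(A)-\tau xp(B)+xq'(A). \tag{15}$$

It remains to handle xw(A). Since 2η + δ ≤ γ ≤ λ_k,

$$w(A)\le h(A)+p(A)=\eta m+q(A)\le(\eta+\delta)m\le(\lambda_k-\eta)m=\tau(1-\eta)m\le\tau\hat s .$$

Together with (14), this gives

$$xw(A)=\frac{w(A)}{\hat s}\big(\tilde m+(x\hat s-\tilde m)\big)\le\frac{\tilde m\,w(A)}{\hat s}+\tau xp(B)+\frac{w(A)}{\hat s}\,q(A).$$

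The same chain also shows w(A) ≤ (1−η)m ≤ xŝ, so the last term is at most xq(A). Substitute into (15), where the terms in p(B) cancel. Dividing by t̃ and using (7), we obtain

$$G(A)\le C(A)+(2\eta+\delta)\frac{m(1-x)}{\tilde t}+\frac{q(A)+q'(A)}{(1-\bar\eta)s}. \tag{16}$$

**Step 4: bound a heavy cell.** Here δ = g/2 and m < 2q(A)/g. By (11) and (6),

$$\Phi(A)\le h(A)+\theta(\eta m-h(A))=\tau h(A)+\theta\eta m\le(\gamma-g)m .$$

Splitting m = m(1−x) + mx and using (7), we find

$$\frac{\Phi(A)}{\tilde t}\le(\gamma-g)\frac{m(1-x)}{\tilde t}+\frac{2\gamma}{g}\cdot\frac{q(A)}{(1-\bar\eta)s}. \tag{17}$$

For any cell put z(A) = y(A) − xy(S) = H^{1/2}Π^⊥u_A. Since ‖y(S)‖² ≤ s, we have ‖y(A)‖²/m ≤ 2x + 2‖z(A)‖²/m. Using xŝ ≤ m,

$$(1+\gamma)\frac{\|y(A)\|^2}{\tilde m}-\frac{\|y(A)\|^2}{x\hat s}\le\Big(2x+\frac{2\|z(A)\|^2}m\Big)\frac{\gamma m+h(A)}{(1-\bar\eta)m}.$$

The quantity γm + h(A) is at most 2m. It is also at most

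$$(\gamma+\eta)m+q(A)\le(\gamma+\eta+\delta)\,q(A)/\delta\le3\gamma q(A)/g .$$

Use the second estimate with the term 2x, and the first with the term in z(A). Adding (17) and using w(A) ≥ 0, we get

$$G(A)\le C(A)+(\gamma-g)\frac{m(1-x)}{\tilde t}+\frac1{1-\bar\eta}\Big(\frac{8\gamma}g\cdot\frac{q(A)}s+\frac{4\|z(A)\|^2}m\Big). \tag{18}$$

**Step 5: sum over cells.** The vectors u_A/√m are orthonormal, so

$$\sum_A\frac{\|z(A)\|^2}{m}\le\operatorname{tr}(\Pi^\perp H\Pi^\perp)=\epsilon_1 .$$

Within a circle S, the numbers x sum to 1 and the vectors z(A) sum to 0. Expanding y(A) = xy(S) + z(A) therefore gives

$$\sum_AC(A)=Z+\sum_A\frac{\|z(A)\|^2}{x\hat s}\le Z+\frac{\epsilon_1}{1-\eta}.$$

Also Σ_A q(A)/s = ζ. We have Σ_A q′(A)/s ≤ ζ too, because Σ_{A⊆S} E(A,{j}) ≤ h_j for each j ∈ S.

Combine these facts with (9), (10), (16) and (18). For δ = g/2 we have 2η + δ ≤ γ − g/2 and g ≤ γ, so

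$$\Gamma\ge\gamma Y-\Big(\gamma-\frac g2\Big)X-\frac{5\epsilon+10\gamma\zeta/g}{1-\bar\eta}. \tag{19}$$

For η = η̄ and δ = 0, there are no heavy cells and q = q′ = 0, so

$$\Gamma\ge\gamma Y-2\eta X-\frac{\epsilon}{1-\eta}. \tag{20}$$

**Step 6: compare Y with X.** Let U have columns u_T/√ṽ(T) for T ∈ 𝒲. They are orthogonal, so ‖U‖² ≤ 1/(1−η̄). Put e = ε/((1−η̄)γ). Lemma 1 gives ‖Π^⊥P‖_F² ≤ ε/γ, and hence

$$\sqrt X=\|\Pi^\perp U\|_F\le\|P^\perp U\|_F+\|\Pi^\perp P\|_F\,\|U\|\le\sqrt Y+\sqrt e .$$

If X ≤ e, then (4) and (5) already hold, since g ≤ γ. Otherwise Y ≥ X − 2√(eX) + e.

In that case, (20) and Γ ≤ 0 give (γ − 2η)X ≤ 2γ√(eX), which proves (5). For (4), substitute into (19) and use 2γ√(eX) ≤ gX/4 + 4γ²e/g. This gives

$$0\ge\Gamma\ge\frac g4X-\frac{10\gamma(\epsilon+\zeta)}{(1-\bar\eta)g},$$

which proves (4). The statement about d follows from (1). ∎

### 3.4 Losses Beyond the Thresholds

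When (3) fails, a bound in terms of Δ is still available.

**Theorem 2.** *Suppose γ_0 := λ_k − λ_{k+1} > 0 and all losses are at most η̄ < 1. Let 𝒱 have relaxation error ε on K, and let 𝒲 have relaxation error ε̃ on K̃. Then*

$$d_D(\mathcal V,\mathcal W)\le\frac1{1-\bar\eta}\Big(\beta+\frac{\sqrt\epsilon+\sqrt{\tilde\epsilon}}{\sqrt{\gamma_0}}\Big)^2 .$$

Under the assumptions of [6], this gives d ≤ (σ_1/σ_n)β²/(1−η̄), with no additive term. It also implies (2). Indeed, take η̄ to be the largest loss, so that η̄ ≤ 2σ̃_1/σ_n. Then d_D ≤ β² + η̄d_D ≤ β² + 2kσ̃_1/σ_n.

*Proof.* Let Π̃ be the projector of 𝒲 formed with D̃, and let a² = dist(P, Π̃). The matrix P − Π̃ has rank at most 2k and Frobenius norm √2·a. By Lemma 1,

$$\gamma_0a^2\le\operatorname{tr}\tilde L(P-\tilde\Pi)+\operatorname{tr}\Delta(P-\tilde\Pi)\le\tilde\epsilon+\gamma_0\beta a .$$

So a ≤ β + √(ε̃/γ_0). This is the usual variational proof of the Davis–Kahan bound (cf. [15, 16]). Lemma 1 also gives dist(Π, P) ≤ ε/γ_0.

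By the triangle inequality, it remains to show dist(Π, Π̃) ≥ (1−η̄)d_D. For a cell A, Cauchy–Schwarz gives (Σ_{i∈A} √(v_i ṽ_i))² ≤ m m̃. Therefore

$$\operatorname{dist}(\Pi,\tilde\Pi)=\sum_{T}\frac{\|\Pi^\perp\tilde D^{1/2}1_T\|^2}{\tilde v(T)}\ge\sum_{\rm cells}\frac{\tilde m(1-x)}{\tilde t}\ge(1-\bar\eta)\sum_{\rm cells}\frac{m(1-x)}{v(T)}=(1-\bar\eta)\,d_D .\qquad∎$$

## 4 Sharpness of the Thresholds

Fix k ≥ 2 and 0 ≤ ℓ < λ < 1. Put γ = λ − ℓ and r = ⌊k/2⌋, and let N be even. A *block* consists of two circles of N nodes each, with similarity matrix

$$\ell I+\frac\gamma N\begin{pmatrix}J_N&0\\0&J_N\end{pmatrix}+\frac{1-\lambda}{2N}J_{2N},$$

where J is the all-ones matrix. A block has eigenvalue 1 on the constant vector, eigenvalue λ on the unit vector χ whose sign distinguishes its two circles, and eigenvalue ℓ elsewhere.

Let K be the disjoint union of r blocks. If k is odd, add one isolated node with a unit loop as a further circle. Then D = I, λ_k = λ and λ_{k+1} = ℓ. The partition 𝒱 into circles has ε = 0, and d = d_D.

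**Proposition 3.** *For this graph and all sufficiently large even N, the following hold.*

*(a) Let γ/2 < η̄ < 1 and 1 ≤ j ≤ r. One can set entries in j blocks to zero, with all losses at most η̄, so that every optimal partition 𝒲 of K̃ has d(𝒱,𝒲) ≥ j.*

*(b) Let 0 ≤ η < γ/2 and η ≤ η̄ < 1 satisfy (1−η̄)(λ−η)/(1−η) < ℓ. One can set entries to zero, with all losses at most η̄ and ζ ≤ 3r/N, so that every optimal partition 𝒲 of K̃ has d(𝒱,𝒲) ≥ r − o(1) as N → ∞.*

*(c) There are a relabeled copy K′ of K, with circles 𝒱′ at distance d(𝒱,𝒱′) = r, and a matrix K̃ with 0 ≤ K̃ ≤ min{K, K′}, such that all losses are at most γ/2 relative to either graph. Hence any partition computed from K̃ is at distance at least r/4 from 𝒱 or from 𝒱′.*

Parts (a) and (b) show that if either entry of the minimum in (3) is negative, the deviation can be about ⌊k/2⌋ while ε = 0 and ζ is zero or arbitrarily small. The largest possible deviation is k − 1.

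Part (a) also shows that (4) is attained up to an absolute constant. Take η = 0 and η̄ = 0.6γ. Then ζ ≤ 1.2jγ and g ≥ 0.4γ, so (4) is at most 750j, while the deviation is at least j.

*Proof.* For every k-partition 𝒲,

$$d(\mathcal V,\mathcal W)\ge\sum_{\rm blocks}\big(1-\|\Pi_{\mathcal W}\chi\|^2\big). \tag{21}$$

Divide each circle of a block into two halves. Let ψ be the vector on that block which is +1 on both first halves and −1 on both second halves. Off-diagonal entries inside a circle equal b/N, where b = γ + (1−λ)/2 and γ < b ≤ 1.

To *thin* a block, hide a regular bipartite graph between the two halves of each of its circles, using the same degree in both circles. This gives every node of the block the same loss η′, which can be any multiple of b/N in [0, b/2]. On a thinned block, E has norm η′. It has eigenvalue η′ on the constant vector and on χ, and eigenvalue −η′ on ψ. So L̃ has the following eigenvalues there:

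- 1 on the constant vector;
- (λ−η′)/(1−η′) on χ;
- at most (ℓ+η′)/(1−η′) on the rest, with equality on ψ.

(a) Thin j blocks with γ/2 < η′ ≤ min{η̄, b/2, γ/(1+λ)}. This is possible for large N because λ < 1. The number ω = (ℓ+η′)/(1−η′) then satisfies

$$\max\Big\{\ell,\frac{\lambda-\eta'}{1-\eta'}\Big\}<\omega\le\lambda .$$

Thus the k leading eigenvalues of L̃ are 1 (⌈k/2⌉ times), λ (r − j times) and ω (j times).

Split the thinned blocks by the sign of ψ and keep the other circles. This partition has zero relaxation error on K̃, so every optimal partition 𝒲 does too. By the identity in Lemma 1, its projector Π̃ annihilates every eigenvector of L̃ with eigenvalue below ω. This includes χ for each thinned block. Since D̃ is scalar on each block, Π_𝒲χ = 0 for those blocks, and (21) gives the claim.

(b) Let τ = (λ−η)/(1−η). The hypotheses give ℓ > 0 and (ℓ+η)/(1−η) < τ < 1. Hence η < 1 − ℓ/τ < min{η̄, 1−ℓ}. Fix η″ strictly between the last two numbers, so that ω := ℓ/(1−η″) lies in (τ, 1).

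Thin every block with η′ ∈ (η − 1/N, η]. Then pick one node i in each block. Hide further off-diagonal entries in its row and column until its loss lies in (η″ − 1/N, η″]. This is possible because each such entry is at most 1/N and they total 1 − ℓ − b/N. Every other node now has loss at most η + 1/N ≤ η̄, and ζ ≤ 3r/N.

In each block, let e_i be the coordinate vector of the chosen node, and let f be the normalized indicator of the other nodes. Let R be the rank-k projector onto all these vectors, together with the isolated node if there is one.

The off-diagonal part of row i has norm O(N^{-1/2}), and the other degrees in the block are 1 − η + O(1/N). Therefore

$$\tilde Le_i=\omega e_i+o(1),\qquad\tilde Lf=f+o(1).$$

By the eigenvalues of a thinned block, the quadratic form of L̃ on unit vectors in the range of R^⊥ is at most τ + o(1). So L̃ is within o(1), in operator norm, of a symmetric matrix M with leading projector R and eigengap at least ω − τ − o(1).

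The partition that separates each chosen node from the rest of its block has projector R + o(1). Hence the projector Π̃ of any optimal 𝒲 satisfies tr M(R − Π̃) = o(1). Lemma 1 then gives Π̃ = R + o(1).

Finally, Rχ = o(1) and D̃^{1/2}χ = √(1−η)·χ + o(1), and likewise D̃χ = (1−η)χ + o(1). Since ṽ(T) ≤ |T|,

$$(1-\eta)\|\Pi_{\mathcal W}\chi\|\le\|\Pi_{\mathcal W}\tilde D\chi\|+o(1)\le\|\tilde\Pi\tilde D^{1/2}\chi\|+o(1)=o(1).$$

Now apply (21).

(c) Form K′ by using the signs of ψ, instead of χ, to define the circles of each block. Let K̃ = min{K, K′} entrywise. Relative to either graph, each node of a block loses γ/N on N/2 entries. Since χ ⊥ ψ, we have d(𝒱,𝒱′) = r. The last claim follows because √d is a metric. ∎

Part (a), with k even and j = r, also justifies the correction in Section 3.1. For a suitable choice of leading eigenvectors, both graphs satisfy the free-approximation assumption. We have σ_1 = σ_n = 1, σ̃_1 ≤ 1 and ‖Δ‖ ≤ 2. The printed bound of [6] is then at most 1 + 4√k/γ, whereas the deviation is at least k/2.

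## 5 Related Work

### 5.1 Clustering on Incomplete or Perturbed Graphs

The problem and the metric d come from [6], which builds on [1, 16]. Huang et al. [4] and Hunter and Strohmer [5] study perturbed or incomplete data through the movement of eigenvectors. Theorem 2 belongs to this line. Its only new ingredient is the last inequality of its proof, which handles the change of degrees. Theorem 1 instead compares the cuts themselves, which is why it can give zero deviation when the eigenvectors do move.

Peng and Yoshida [12] bound the expected change in the output of spectral algorithms when edges are deleted at random. They also observe that an adversary can ruin the output by isolating one node. Theorem 1 concerns the optimal cut under adversarial deletion. Its second threshold says exactly how much of a node's degree must survive to rule out this effect.

### 5.2 Stability and Optimality of Graph Cuts

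Meilă, Shortreed and Xu [10] and Meilă [8] show that partitions with small relaxation error on the same graph are close. Up to the constant, this is the case η = 0 of (5), and Step 6 uses their triangle-inequality argument. Further model-free guarantees appear in [11, 17]. The bounds of [8, 10] can be applied to K̃, but they then involve the relaxation error of K̃. That error is generally positive even when ε = 0.

Ling and Strohmer [7] certify optimal ratio cuts and normalized cuts when each node's weight to other clusters is small compared with the connectivity inside clusters. Boedihardjo, Deng and Strohmer [3] obtain the sharp constant 1/2 in that condition for the ratio cut. Their proof also works with intersections of two partitions and bounds a weight from both of its ends, as we do in (11) and (12). These results treat a graph as disconnected clusters plus weak crossing edges. In Theorem 1 the crossing weight may be large, deletion changes the denominators of the objective, and the bound remains informative when the optimum moves.

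A deletion budget at each node is the notion of local resilience of Sudakov and Vu [14]. Invariance of an optimum under reweighting is the stability notion of Bilu and Linial [2]. For ε = 0 and γ > 0, Theorem 1 implies such stability when each weight is multiplied by a factor in (1 − γ/2, 1].

## 6 Discussions

Like Proposition 1 of [6], our results concern the normalized cut objective. Theorem 1 applies to any partition whose cut on K̃ is no worse than that of 𝒱. It does not assert that K-means on the eigenvectors finds such a partition. It also covers only missing weight, not spurious edges.

The sharpness statements have limits as well. They assume 0 ≤ λ_{k+1} < λ_k < 1. Part (c) of Proposition 3 uses partially observed weights, as arise when interactions are counted over a limited period. We do not claim that the constant 40 is optimal, or that the factors g^{-2} and (1−η̄)^{-1} are optimal near the thresholds.

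## 7 Conclusion

We bounded the deviation of the optimal normalized cut on an incomplete graph using the spectrum and relaxation error of the complete graph and the losses at the nodes. If the relaxation is exact on the complete graph, losses below γ/2 cause no deviation. Larger losses are charged linearly in their excess, as long as the largest one stays under a second threshold. Beyond either threshold, the deviation can be of order k.
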